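# Error Exponents of Random Codes over Classical-Quantum Channels Without Joint Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocco and Fonollosa showed that almost every i.i.d. random code over a classical-quantum (CQ) channel attains the exponent $E_{\rm ex}(2R,Q)+R$, and that deleting a vanishing fraction of its codewords yields the expurgated exponent $E_{\rm ex}(R,Q)$. Both statements rely on a joint measurement. We ask whether they can be strengthened to hold for *local* receivers, which measure each output once and adapt the order and the measurements to earlier outcomes. Alphabets and dimensions are finite, and $Q$ uses at least two distinct states.

The first statement can be strengthened for pure states at low rates. For every pure-state channel and every such $Q$, there is an interval of positive rates on which a local receiver almost surely attains exactly $E_{\rm ex}(2R,Q)+R$, and no joint measurement does better.

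The second cannot. Suppose that $Q$ is optimal, that its states are pairwise nonorthogonal and do not all commute, and that $R>0$ lies on the curved part of the expurgated bound. Then, almost surely, no subcode of the same rate attains $E_{\rm ex}(R,Q)$ with a local receiver. For two nonorthogonal pure states, the loss has exact order $R\ln(1/R)$ as $R\to0$.

## I. Introduction

### A. Preliminaries

A CQ channel assigns a finite-dimensional state $\sigma^x$ to each letter $x$ of a finite alphabet $\mathcal X$. The random code $\mathcal C_n$ has $M=\lceil e^{nR}\rceil$ codewords $(x_{m,1},\dots,x_{m,n})$, whose letters are i.i.d. with law $Q$. We discard unused letters, merge letters with equal states, and assume that at least two letters remain. Logarithms are natural. Almost-sure properties of $\mathcal C_n$ are meant for all large $n$ and follow from the Borel–Cantelli lemma.

Put
$$d(x,x')=-\ln{\rm Tr}\sqrt{\sigma^x}\sqrt{\sigma^{x'}},\qquad \Lambda(\theta)=\ln\mathbb E_{Q^2}\,e^{-\theta d}.$$
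The expurgated exponent [2], [3] is
$$E_{\rm ex}(R,Q)=\sup_{0<\theta\le1}\frac{-\Lambda(\theta)-R}{\theta}.$$

If no two states are orthogonal, then $d_{\max}=\max d$ is finite. Let $\mu$ and $\nu>0$ be the mean and variance of $d$ under $Q^2$. Define
$$P_\theta=Q^2e^{-\theta d-\Lambda(\theta)},\qquad \Delta_\theta=\mathbb E_{P_\theta}d,\qquad I_\theta=D(P_\theta\|Q^2)=-\theta\Delta_\theta-\Lambda(\theta),$$
and let $Q_\theta$ be the marginal of $P_\theta$. Convexity of $\Lambda$ and a Taylor expansion give, for $0<\theta\le1$,
$$E_{\rm ex}(I_\theta,Q)=\Delta_\theta=\mu-\nu\theta+O(\theta^2),\qquad I_\theta=\tfrac12\nu\theta^2+O(\theta^3).\tag{1}$$
The rates $0<R\le I_1$ form the curved part of the expurgated bound.

A *local receiver* knows the code and measures the $n$ outputs one at a time, each once, using POVMs with finitely many outcomes. The next position and its POVM may depend on all earlier outcomes. Such a receiver may store outputs, but it never acts on two of them jointly.

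Let $P_{e,m}$ be the error probability of message $m$. We write $E_n(\mathcal C)$ for $-\frac1n\ln$ of the least average error probability of a code $\mathcal C$ over all POVMs. We write $E_n^{\rm loc}(\mathcal C)$ when the infimum is over local receivers.

Typical random codes were studied for classical channels in [5], [6]. For CQ channels, Cocco and Fonollosa [1] proved that $\liminf E_n(\mathcal C_n)\ge E_{\rm ex}(2R,Q)+R$ almost surely. At low rates this exceeds the random coding exponent of [2], [4]. They also proved that removing a vanishing fraction of the codewords gives $E_{\rm ex}(R,Q)$. Their decoder is a joint measurement of all $n$ outputs.

Less is known about local receivers.

- They discriminate two pure product states optimally [7], [8], but not two mixed ones in general [10].
- Nair, Guha and Tan [9], building on Kennedy's receiver [14], showed that sequential nulling attains the optimal exponent for a *fixed* number of pure states. This is the closest earlier work. Its multi-copy bound allows one click per hypothesis and gives nothing for exponentially many codewords.
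- Adaptivity does not raise the capacity of symbol-by-symbol measurement [11], [12].
- Repeating one fixed measurement on pure states gives Bhattacharyya distances at most $d/2$. By [13] and [2, Prop. 3], this loses at least half of the zero-rate exponent when no two states are orthogonal.

### B. Contribution

*1) First contribution.* For pure-state channels and all sufficiently small positive rates, we construct a local receiver that attains the exponent of [1] with no loss (Theorem 1). We know of no earlier local receiver shown to match the optimal joint measurement in exponent for exponentially many nonorthogonal codewords. The error probability of a typical code is dominated by its few closest pairs. Our receiver tests these pairs first, choosing positions so that the tests do not harm the other pairs.

*2) Second contribution.* We prove a lower bound on the error probability of all local receivers on all same-rate subcodes of $\mathcal C_n$ (Theorem 2). It covers pure and mixed states with no orthogonal pair, on the curved part of the bound, under a condition on $Q$ that the optimal $Q$ satisfies. It rules out $E_{\rm ex}(R,Q)$ unless the states commute. For pure states we give a receiver that loses only $O(R\ln(1/R))$ (Theorem 3). The two bounds have the same order for binary pure-state channels.

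### C. Code Ensembles and Nulling Receivers

In this subsection the states are pure. To *test* the letter $z_i$ at position $i$ is to measure $\{\sigma^{z_i},I-\sigma^{z_i}\}$ there. The second outcome is a *click*. On input $x$, the probability of no click is $e^{-d(z_i,x)}$.

A click therefore *excludes* every message with $x_{m,i}=z_i$. The other messages *survive*, and the transmitted message always survives. Put
$$q=\min_xQ(x),\qquad k^*=\lceil 2nR/q\rceil,\qquad L=\lceil\ln^2n\rceil .$$

**Lemma 1.** *Almost surely, any $k^*$ clicks leave fewer than $L$ survivors.*

Now assume that no two states are orthogonal. Let $S$ be the set of tested positions and $U$ its complement. Write $d_J(m,m')=\sum_{i\in J}d(x_{m,i},x_{m',i})$, omitting $J$ when it contains all positions. Define
$$\ell_m=\sum_{i\in S}d(z_i,x_{m,i}),\qquad V(m,m')=\ell_m+d_U(m,m').$$
The next lemma adapts the receiver of [9] to codewords.

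**Lemma 2.** *Suppose that fewer than $L$ messages survive, or that $U$ is empty. The receiver can test the remaining positions, with fewer than $L$ further clicks, and decide so that the following holds. If $m$ is sent and decoded wrongly, then some current survivor $m'\ne m$ has $\ell_{m'}\le\ell_m$, and the final value of $\ell_m$ is at least the current value of $V(m,m')$ minus $o(n)$.*

An outcome string of length $n$ with $k$ clicks has probability at most $e^{kd_{\max}-\ell_m}$ under message $m$. For small $R$ and large $n$,
$$M\sum_{k\le k^*+L}\binom nk e^{kd_{\max}}\le e^{n\lambda},\qquad\text{where }\lambda=O\big(R\ln(1/R)\big).\tag{2}$$
Our receivers are deterministic and see at most $k^*+L$ clicks. Hence all errors with final $\ell_m\ge nE$ contribute at most $e^{-n(E-\lambda)}$ to $\sum_mP_{e,m}$.

All lemmas are proved in the Appendix.

## II. First Result

**Theorem 1.** *For every pure-state channel and every $Q$ using at least two distinct states, there is $R_0>0$ such that, for each $0<R<R_0$, almost surely*
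$$\lim_{n\to\infty}E_n^{\rm loc}(\mathcal C_n)=\lim_{n\to\infty}E_n(\mathcal C_n)=E_{\rm ex}(2R,Q)+R .$$
*If two of the states are orthogonal, all three quantities are infinite and the local receiver makes no errors.*

*Proof.* Suppose first that $\sigma^z\perp\sigma^y$. For small $R$ we have $E_{\rm ex}(2R,Q)=\infty$. Chernoff and union bounds also give two almost-sure properties. Every codeword has at least $qn/4\ge k^*$ letters $y$ in its first half, and every ordered pair of codewords shows $(z,y)$ at $L$ or more positions of the second half.

Test $z$ on the whole first half. By Lemma 1, fewer than $L$ candidates remain. While two remain, test $z$ at a fresh position where they show $(z,y)$. Either outcome rules out one of them, so no error occurs.

From now on no two states are orthogonal. Define $\theta$ by $I_\theta=2R$ and put $\Delta=\Delta_\theta=E_{\rm ex}(2R,Q)$. We fix a small $\theta$ and then let $n\to\infty$. Positive constants $c,c_1,C$, and those in $O(\cdot)$, depend only on the channel and $Q$. By (1), $R$ has order $\theta^2$, so $\lambda=O(\theta^2\ln(1/\theta))$.

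### A. Upper Bound

This is the usual closest-pair argument; compare [5]. Fix $\theta'<\theta$ and a sequence of joint types tending to $P_{\theta'}$. Let $N$ count the pairs of that type with one message in each half of the code. Two such pairs are dependent only if they share a message, so
$$\frac{{\rm Var}\,N}{(\mathbb EN)^2}\le e^{-n(2R-I_{\theta'})+o(n)}+e^{-n(R-D(Q_{\theta'}\|Q))+o(n)} .$$
Both terms are exponentially small, since $2D(Q_{\theta'}\|Q)\le I_{\theta'}<2R$.

Letting $\theta'\uparrow\theta$, almost surely some pair has $d(m,m')\le n\Delta+o(n)$. Helstrom's formula gives $P_{e,m}+P_{e,m'}\ge\frac12e^{-d(m,m')}$ for every POVM. Thus $\limsup E_n(\mathcal C_n)\le\Delta+R$.

It remains to construct a local receiver with
$$\sum_mP_{e,m}\le e^{-n\Delta+o(n)}.\tag{3}$$

### B. Structure of a Typical Code

For a pair $e=\{m,m'\}$, write $d(e)=d(m,m')$. Define its *excess* and *weight* by
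$$s(e)=d(e)-n\Delta,\qquad w(e)=\exp(-\theta s(e)).$$
Call $e$ *near* if $s(e)\le\theta^{1.1}n$, and *far* otherwise. Call it *critical* if $s(e)\le\theta^{1.4}n$. During decoding, a pair is *intact* if both of its members survive.

Put $B(e)=\frac12[V(m,m')+V(m',m)]$. Initially $V(m,m')=B(e)=d(e)$. At all times,
$$V(m,m')\ge B(e)\quad\text{if }\ell_{m'}\le\ell_m.\tag{4}$$
Testing $z$ at a position where $(m,m')$ shows $(x,x')$ lowers $V(m,m')$ and $B(e)$, respectively, by
$$v=d(x,x')-d(z,x),\qquad u=d(x,x')-\tfrac12d(z,x)-\tfrac12d(z,x').$$
Let $u_i(a,e)$ be the value of $u$ at position $i$ when $z=x_{a,i}$.

Let $f(z)=\mathbb E_Q\,d(z,X)-\mu$. Call $Q$ *balanced* if $f\equiv0$. Let $g$ be a positive multiple of $f$ with $|g|\le\frac12$, and put $\varphi=\mathbb E_Q[fg]$. Then $\varphi=0$ in the balanced case and $\varphi>0$ otherwise. For $(Z,X,X')\sim Q^3$,
$$\mathbb Eu=\mathbb Ev=0,\qquad \mathbb E[g(Z)u]=\mathbb E[g(Z)v]=-\varphi.\tag{5}$$

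In the balanced case, $Q_\theta=Q+O(\theta^2)$, and the three distances in $u$ are uncorrelated under $Q^3$. Hence, in that case, under $Q_\theta\times P_\theta$,
$$\mathbb Eu=-\nu\theta+O(\theta^2),\qquad \mathbb Eu^2=\tfrac32\nu+O(\theta).\tag{6}$$

**Lemma 3.** *Almost surely the code has the following properties.*

- **(P1)** *A critical pair exists, and $\sum_ew(e)\le n^2$. In particular, every excess is at least $-o(n)$.*
- **(P2)** *The codewords of any three distinct messages have joint type $Q^3+O(\theta)$.*
- **(P3)** *Any two distinct near pairs are disjoint and have joint type $P_\theta\times P_\theta+O(\theta^{1.05})$.*
- **(P4)** *For every integer $j\ge0$, any $\lceil4(j+1)/q\rceil$ clicks leave fewer than $L$ disjoint intact pairs of weight at least $e^{-j}$.*
- **(P5)** *In the balanced case, let $a$ belong to a critical pair and let $\tau\in[\theta^{0.3},1-\theta^{0.3}]$ be a multiple of $1/n$. Then*
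$$Z_{a,\tau}:=\sum_{e\not\ni a}w(e)\prod_{i=1}^n\big(1-\tau+\tau e^{\theta u_i(a,e)}\big)\le e^{-c\theta^{2.3}n}.$$

Fix a code satisfying Lemmas 1 and 3.

### C. The Receiver

List the critical pairs by increasing excess, and put $T_0=\lceil\theta^{0.8}n\rceil$. In the first two stages the receiver holds a *reference* message $a$. At whichever position $i$ it selects, it tests $x_{a,i}$.

*Stage 1.* At the start and after each click, find the first intact critical pair. Appoint as reference its member with smaller $\ell$, breaking ties arbitrarily. If no critical pair is intact, keep the old reference. Select positions by Lemma 4. Stop after $T_0$ tests or $k^*$ clicks.

*Stage 2.* If there have been fewer than $k^*$ clicks, keep the reference fixed and test the remaining positions in the order given by Lemma 5. Stop when the total number of clicks is $k^*$ or no position is left.

*Stage 3.* If the reference survives, output it. Otherwise apply Lemma 2.

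A click always excludes the current reference. Call a message *unused* if it has not been the reference in any test so far.

**Lemma 4.** *The positions in Stage 1 can be selected so that, whatever the outcomes, the following hold after every number $t\le T_0$ of tests.*

- **(a)** *$V(m,m')\ge d(m,m')-O(\theta^{1.4}n)$ for every unused $m$ and every $m'\neq m$.*
- **(b)** *$B(e)\ge n\Delta+s(e)/6+c_1\theta t-o(n)$ for every near pair $e$ of unused messages.*

**Lemma 5.** *The order in Stage 2 can be chosen so that, throughout that stage, $B(e)\ge n\Delta+c\theta^{1.8}n$ for every pair $e$ of unused messages that does not contain the reference.*

### D. Error Probability

Let $e$ be critical, and put $s^+(e)=\max\{s(e),0\}$. Apply (P4) with $j=\lceil\theta s^+(e)\rceil$. After $O(j+1)$ clicks, fewer than $L$ of the pairs listed up to and including $e$ are intact. While $e$ is intact, each further click in Stage 1 breaks one of them. So $e$ stays intact in Stage 1 for at most
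$$k_e=O\big(\theta s^+(e)+L\big)\tag{7}$$
clicks.

Since $k_e=O(\theta^{2.4}n)<k^*$, no critical pair is intact if Stage 1 reaches $k^*$ clicks. Consequently, a reference that survives to Stage 3 has been tested, without a click, at all positions that remained when it was appointed.

Suppose that $m$ is sent and decoded wrongly. There are three cases.

*Case 1: the reference is excluded.* All survivors are then unused. Take $m'$ from Lemma 2 and let $e=\{m,m'\}$. If Stage 2 was entered, Lemma 5 bounds $B(e)$. Otherwise $e$ is not critical, and Lemma 4(a) or 4(b) applies according as $e$ is far or near. In all situations $B(e)\ge n\Delta+c\theta^{1.8}n$. By (4), the final $\ell_m$ satisfies this bound up to $o(n)$.

*Case 2: the reference $a$ survives and $\{m,a\}$ is far.* The value $V(m,a)$ is constant while $a$ is the reference, and it equals the final $\ell_m$. By Lemma 4(a), it is at least $n\Delta+\frac12\theta^{1.1}n$.

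Since $\lambda<c\theta^{1.8}$ for small $\theta$, (2) shows that Cases 1 and 2 contribute at most $e^{-n\Delta}$ to the sum in (3).

*Case 3: the reference $a$ survives and $e=\{m,a\}$ is near.* By (P3), $e$ is the critical pair from which $a$ was appointed, say after $t$ tests. At that time $\ell_a\le\ell_m$. By (4) and Lemma 4(b), the final $\ell_m$ is at least
$$n\Delta+s(e)/6+c_1\theta t-o(n).$$
All clicks occurred in the first $t$ tests, and there were at most $k_e$ of them. With $\xi=c_1\theta$,
$$\sum_{k\le k_e}\binom tk e^{kd_{\max}}\le\big(e^{d_{\max}}/\xi\big)^{k_e}e^{\xi t}.$$
Sum over $t$ and use (7). The pair $e$ contributes at most
$$\exp\Big(-n\Delta-\tfrac16s(e)+O\big(\theta\ln\tfrac1\theta\big)s^+(e)+o(n)\Big)\le w(e)\,e^{-n\Delta+o(n)}$$
for small $\theta$. Summing over $e$ and using (P1) proves (3). $\square$

## III. Second Result

Let $d_F(x,x')=-\ln\|\sqrt{\sigma^x}\sqrt{\sigma^{x'}}\|_1$. Then $d_F\le d$, with equality exactly when the two states commute. For pure states, $d_F=d/2$.

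**Theorem 2.** *Consider a CQ channel, pure or mixed, with no two orthogonal states. Let $R=I_\theta$ with $0<\theta\le1$, and assume $Q_\theta=Q$. Almost surely, every sequence of subcodes $\mathcal C_n'\subseteq\mathcal C_n$ with $e^{nR-o(n)}$ messages satisfies*
$$\limsup_{n\to\infty}E_n^{\rm loc}(\mathcal C_n')\le E_{\rm ex}(R,Q)-\frac{R}{H(P_\theta)}\,\mathbb E_{P_\theta}[d-d_F].\tag{8}$$
*For two nonorthogonal pure states, uniform $Q$ and sufficiently small $R$, the right side can be replaced by*
$$E_{\rm ex}(R,Q)-cR\ln(1/R),\tag{9}$$
*where $c>0$ depends only on the channel.*

The loss in (8) is positive unless all states commute. The condition $Q_\theta=Q$ says that $\sum_{x'}Q(x')e^{-\theta d(x,x')}$ is constant on the support of $Q$. It holds whenever $Q$ maximizes $E_{\rm ex}(R,\cdot)$, because such a $Q$ minimizes $\Lambda(\theta)$. It also holds for uniform $Q$ on symmetric constellations such as phase-shift keying.

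*Proof.* A measurement $\{\Pi_y\}$ of one output defines a classical channel $W(y|x)={\rm Tr}\,\Pi_y\sigma^x$. The next lemma changes the law of the early outcomes so that the receiver learns too little to identify a close pair. The change of measure is in the spirit of Haroutunian [20].

**Lemma 6.** *Under the hypotheses of Theorem 2, suppose that for every such $W$ there is a kernel $K(y|x,x')$, symmetric in $x,x'$, for which $(X,X',Y)\sim P_\theta\times K$ satisfies*
$$I(XX';Y)\le\iota,\qquad \mathbb E\ln\frac{K(Y|X,X')}{W(Y|X)}\le\Gamma,\qquad \mathbb E\,\frac{K(Y|X,X')}{W(Y|X)}\le e^{2d_{\max}}.$$
*If $0<\alpha<1$ and $\alpha\iota<R$, then almost surely all the subcode sequences in Theorem 2 satisfy*
$$\limsup E_n^{\rm loc}(\mathcal C'_n)\le\alpha\Gamma+(1-\alpha)\Delta_\theta .$$

For (8), take
$$K(y|x,x')=\frac{\sqrt{W(y|x)W(y|x')}}{\omega(x,x')},$$
where $\omega$ normalizes the kernel. Monotonicity of fidelity gives $\omega\ge e^{-d_F}$. By symmetry, the logarithmic expectation equals $-\mathbb E\ln\omega\le\mathbb E_{P_\theta}d_F$. The last expectation is at most $\max\omega^{-2}\le e^{2d_{\max}}$. Take $\iota=H(P_\theta)$ and let $\alpha\uparrow R/H(P_\theta)$.

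For (9), we use a kernel that reveals less.

**Lemma 7.** *For two nonorthogonal pure states, uniform $Q$ and small $\epsilon>0$, the hypotheses of Lemma 6 hold with $\iota=C\epsilon$ and $\Gamma=\mu-\frac{\epsilon}{16}\ln\frac1\epsilon$.*

Take $\epsilon=\sqrt R$ and $\alpha=\epsilon/(2C)$. By (1), $\mu-\Delta_\theta=O(\epsilon)$. Hence $\alpha(\Delta_\theta-\Gamma)\ge cR\ln(1/R)$. $\square$

### A. What Local Receivers Achieve

**Theorem 3.** *Consider a pure-state channel with no two orthogonal states, and fix $Q$. For each sufficiently small $R>0$, the following hold almost surely.*

1. *After at most $M/n+1$ codewords are removed, a local receiver gives every remaining message an exponent at least $E_{\rm ex}(R,Q)-O(R\ln(1/R))$.*
2. *With no removal, a local receiver that measures the outputs in their order of arrival attains an exponent at least $\mu-O(\sqrt{R\ln(1/R)})$.*

*Proof.* 1) We use the fractional-moment argument of [1]. Let $I_\theta=R$. For $m\ne1$, put
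$$Z_m=\sum_{t=0}^n\ \sum_{m'\ne1,m}\exp\Big(-\theta\big[d_{[1,t]}(1,m)+d_{(t,n]}(m',m)\big]\Big).$$
Then $\mathbb EZ_m\le(n+1)e^{-n\theta\Delta_\theta}$. Remove message $1$ and every $m$ with $Z_m>n^4e^{-n\theta\Delta_\theta}$. By Markov's inequality, applied twice, more than $M/n+1$ messages are removed with probability $O(n^{-2})$.

Test codeword $1$ in the natural order until there are $k^*$ clicks or no positions left. All retained pairs then have $V(m,m')\ge n\Delta_\theta-o(n)$. Finish with Lemma 2 and apply (2).

2) At each position, test the letter of the survivor with least index. Output the survivor with least index at the end. By Lemma 1, there are at most $k^*+L$ clicks.

Fix $m$ and a set $J$ of click positions. Run the same rule with message $m$ deleted, testing fresh random letters if the survivors run out. The resulting test word $z^{J,m}$ is independent of codeword $m$. It is i.i.d. with law $Q$, because the message tested at position $i$ depends only on letters at earlier positions. If the actual receiver errs on $m$ with click set $J$, then it tested exactly $z^{J,m}$.

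Choose $\theta$ with $I_\theta=\lambda$. By (2),
$$\mathbb E\sum_m\ \sum_{|J|\le k^*+L}\exp\Big(-\theta\sum_id(z_i^{J,m},x_{m,i})\Big)\le e^{-n\theta\Delta_\theta}.$$
By Markov's inequality, almost surely every error has $\ell_m\ge n\Delta_\theta-o(n)$. The exponent is therefore at least $\Delta_\theta-\lambda=\mu-O(\sqrt\lambda)$. $\square$

The zero-rate reliability of these channels is $\max_Q\mu$ [2, Prop. 3]. Part 2 shows that it can be approached with neither joint measurements nor storage of outputs.

## IV. Numerical Example

Take the coherent states $|\pm\sqrt{1/2}\rangle$ with uniform $Q$, so that $d(0,1)=2$ and $\mu=1$. Each test is a displacement followed by on-off photodetection. Let $\delta(R)\le\frac12$ solve $\ln2-H_2(\delta)=R$, where $H_2$ is the binary entropy. Then $E_{\rm ex}(R,Q)=2\delta(R)$ for $R\le I_1\approx0.328$.

A fixed repeated measurement gives an exponent of at most $1/2$ at every positive rate. By Theorem 1, adaptive tests give a typical code the exponent $2\delta(2R)+R$ for small $R$. This tends to $1$ as $R\to0$.

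After any expurgation that preserves the rate, (8) limits local receivers to
$$2\delta(R)\Big(1-\frac{R}{2(2\ln2-R)}\Big).$$
At $R\approx0.131$, this is about $0.474$, whereas $E_{\rm ex}=0.5$.

## V. Conclusion

The two properties in [1] need different receivers. For pure states at low rates, the typical-code exponent is attained exactly by adaptive binary measurements of single outputs. Under the hypotheses of Theorem 2, the expurgated exponent is out of reach of all local receivers unless the states commute. For binary pure-state channels, the shortfall is $\Theta(R\ln(1/R))$.

We have not estimated $R_0$, and the proof gives only a very small value. Theorem 1 uses the freedom to choose the order of measurement, and we do not know whether this is necessary. Theorem 2 concerns same-rate subcodes of the random code and receivers that measure each output once. It does not cover arbitrary codes or repeated weak measurements.

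## Appendix

### A. Proofs of Lemmas 1 and 2

There are at most $(n|\mathcal X|)^{k^*}$ choices of positions and letters for $k^*$ clicks. For each choice, the probability that some $L$ messages survive is at most
$$(Me^{-qk^*})^L\le e^{-qk^*L/4}.$$
The union bound is summable in $n$, which proves Lemma 1.

For Lemma 2, list the survivors by increasing $\ell$. If $U$ is empty, output the first. Otherwise order $U$ so that every interval $J$ of the order and every pair of survivors satisfy
$$d_J(m,m')\ge\frac{|J|}{|U|}\,d_U(m,m')-n^{2/3}.$$
A random order works with high probability, by Hoeffding's inequality for sampling without replacement [19].

Always test the first listed message that still survives, and output the first survivor at the end. Each click removes the message being tested. If $m$ is decoded wrongly, all tested messages precede it in the list, and they occupy fewer than $L$ intervals. Hence $\ell_m$ grows by at least $\min_{m'}d_U(m,m')-Ln^{2/3}$, where $m'$ ranges over the predecessors of $m$. $\square$

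### B. Proof of Lemma 3

We have $w\cdot Q^{2n}=e^{-2nR}P_\theta^n$. Thus, for every nonnegative function $\psi$ of two codewords and large $n$,
$$\mathbb E\sum_ew(e)\psi(e)\le\mathbb E_{P_\theta^n}\psi.\tag{10}$$
The same inequality holds for tuples of disjoint pairs, with product weights and product measures.

**(P1).** Use Section II-A, and then (10) with $\psi=1$ and Markov's inequality.

**(P2).** By the method of types, almost surely every triple has a type $\hat P$ with
$$D(\hat P\|Q^3)\le3R+o(1).\tag{11}$$
Apply Pinsker's inequality.

**(P3).** A near pair has weight at least $e^{-\theta^{2.1}n}$. By (10) and the method of types, almost surely its type is within divergence $2\theta^{2.1}$ of $P_\theta$. Likewise, the type of two disjoint near pairs is within divergence $3\theta^{2.1}$ of $P_\theta\times P_\theta$. Pinsker's inequality gives errors $O(\theta^{1.05})$.

Suppose that two near pairs share a message, taken as coordinate 1 of a triple. Then
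$$\begin{aligned}D(\hat P\|Q^3)&\ge D(\hat P_{12}\|Q^2)+D(\hat P_{13}\|Q^2)-D(\hat P_1\|Q)\\&=4R-D(Q_\theta\|Q)+O(\theta^{2.05}).\end{aligned}$$
Put $h(x,x')=d(x,x')-\mu-f(x)-f(x')$. This function is not identically zero, because $d$ vanishes exactly on the diagonal. Moreover,
$$\nu=2\mathbb Ef^2+\mathbb Eh^2,\qquad D(Q_\theta\|Q)=\tfrac12\theta^2\mathbb Ef^2+O(\theta^3).$$
So $D(\hat P\|Q^3)\ge3R+\frac14\theta^2\mathbb Eh^2-O(\theta^{2.05})$, which contradicts (11).

**(P4).** Let $k=\lceil4(j+1)/q\rceil$. For small $\theta$, $\min Q_\theta\ge q/2$. Under $P_\theta^n$, a pair therefore stays intact through $k$ specified clicks with probability at most $e^{-qk/2}$. By (10) for $L$ pairs, the failure probability is at most
$$(n|\mathcal X|)^ke^{(j-qk/2)L}\le\big(n|\mathcal X|e^{-qL/4}\big)^k .$$
This is summable over $j$ and large $n$.

**(P5).** We bound $\mathbb E\sum_{a\ne a'}w(\{a,a'\})Z_{a,\tau}$. By (10) and (6), the terms with $a'\notin e$ contribute at most
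$$2\big(1-\tau+\tau\,\mathbb E_{Q_\theta\times P_\theta}e^{\theta u}\big)^n\le\exp\Big(n\big[-\tfrac14\tau\nu\theta^2+O(\theta^3)\big]\Big).$$

For the remaining terms, put $h_1=d(Z,X)-\mu$, $h_2=d(Z,X')-\mu$ and $h_3=d(X,X')-\mu$. Under $Q^3$ these are centered and uncorrelated, with variance $\nu$. The terms with $a'\in e$ contribute at most
$$M^3e^{2n\theta(\Delta-\mu)}\Big((1-\tau)\,\mathbb Ee^{-\theta(h_1+h_3)}+\tau\,\mathbb Ee^{-\theta(3h_1+h_2)/2}\Big)^n .$$
The normalized logarithm of this expression is
$$\nu\theta^2\Big[\tfrac34-2+(1-\tau)+\tfrac54\tau\Big]+O(\theta^3)=-\tfrac14(1-\tau)\nu\theta^2+O(\theta^3).$$
The whole expectation is thus at most $e^{-\nu\theta^{2.3}n/5}$. Critical pairs have weight at least $e^{-\theta^{2.4}n}$. Markov's inequality and a union bound over $\tau$ finish the proof. $\square$

### C. Proof of Lemma 4

We use the method of pessimistic estimators [15]. Put $\gamma=\theta^{0.6}$ and $\beta=6\theta/5$. After $t$ tests, define
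$$\Phi_1=M^{-2}\sum_{m\text{ unused},\ m'\ne m}\exp\big(\gamma[d(m,m')-V(m,m')]-C\gamma^2t\big),$$
$$\Phi_2=n^{-2}\sum_{e\text{ near, both members unused}}w(e)\exp\big(\beta[d(e)-B(e)+c_1\theta t]\big).$$

In the unbalanced case put $\Phi_3=0$. In the balanced case, let $\Phi_3$ be the average of
$$\exp\big(\pm\gamma[N_S(\mathbf y)-tQ^3(\mathbf y)]-C\gamma^2t\big)$$
over both signs, all $\mathbf y\in\mathcal X^3$ and all triples of distinct messages. Here $N_S(\mathbf y)$ counts the positions in $S$ where the triple shows $\mathbf y$.

Initially $\Phi=\Phi_1+\Phi_2+\Phi_3\le3$. Suppose that $\Phi\le3$ at the current time. Bounding single terms of $\Phi_1$ gives (a), since $\gamma^{-1}\ln M+\gamma t=O(\theta^{1.4}n)$. Bounding single terms of $\Phi_2$ gives (b), since $1-\theta/\beta=1/6$. In the balanced case we also obtain
$$N_S=tQ^3+O(\theta^{1.4}n).\tag{12}$$
In both cases, (P2) shows that every triple has type $Q^3+O(\theta^{0.8})$ on $U$.

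Let $a$ be the reference, let $e\not\ni a$ be near, and let $\kappa\in[\frac12,1]$. We claim that
$$\sum_{i\in U}\big(1+\kappa g(x_{a,i})\big)\big(e^{\beta u_i(a,e)}-1\big)\le-c\theta^2n.\tag{13}$$
In the unbalanced case, (5) shows that the sum equals $|U|(-\kappa\beta\varphi+O(\theta^{1.8}))$.

In the balanced case, (12) and (P2) show that the type of $(a,e)$ on $U$ differs from its full type by $O(\theta^{1.4})$. By (P3), it equals $Q_\theta\times P_\theta+O(\theta^{1.05})$. By (6), the sum is
$$|U|\Big(-\beta\theta\nu+\tfrac34\beta^2\nu+O(\theta^{2.05})\Big)=|U|\Big(-\tfrac3{25}\nu\theta^2+O(\theta^{2.05})\Big).$$
This proves (13).

Now draw the next position from $U$ with probability proportional to $1+g(x_{a,i})$. No term of $\Phi$ increases in expectation:

- In $\Phi_1$, terms with $m=a$ disappear, and terms with $m'=a$ have $v=0$. For the others, $\mathbb Ev=-\varphi+O(\theta^{0.8})$, so $\mathbb Ee^{\gamma v}\le e^{C\gamma^2}$ for large $C$.
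- In $\Phi_2$, terms with $a\in e$ disappear. For the others, (13) with $\kappa=1$ suffices when $c_1$ is small.
- In $\Phi_3$, the position is uniform. The increment of $N_S-tQ^3$ is bounded and has mean $O(\theta^{0.8})$, so the estimate used for $\Phi_1$ applies.

Some position therefore keeps $\Phi\le3$, and the receiver selects it. The new value of $\Phi$ does not depend on the outcome of the test, so the induction holds for all outcome strings. $\square$

### D. Proof of Lemma 5

Let $S$, $U$ and $a$ be as at the end of Stage 1, and write $u_i=u_i(a,e)$. Give each $i\in U$ an independent time stamp in $[0,1]$ with distribution function
$$p_i(\tau)=\tau+\tau(1-\tau)g(x_{a,i}).$$
Order $U$ by the stamps. We show that this order works with probability tending to one.

Let $A_\tau$ be the set of positions stamped at most $\tau$. Let $b_\tau$ be the value of $B(e)/n-\Delta$ after they are tested. With high probability, no interval $(j/n,(j+1)/n]$ contains more than $\sqrt n$ stamps. It therefore suffices to treat multiples $\tau$ of $1/n$.

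By Lemma 4, $b_0\ge c\theta^{1.8}$ for near pairs and $b_0\ge\theta^{1.1}/3$ for far pairs. At $\tau=1$, $B(e)$ equals $\frac12[V(m,a)+V(m',a)]$, evaluated at the end of Stage 1. At most one of $\{m,a\}$ and $\{m',a\}$ is near. Lemma 4(a) and (P1) then give $b_1\ge\theta^{1.1}/3$.

By (5), $\sum_{i\in U}g(x_{a,i})u_i\le-\varphi n/2$; both sides vanish in the balanced case. The variance of $\sum_{A_\tau}u_i$ is $O(\tau(1-\tau)n)$, and there are $e^{O(\theta^2n)}$ choices of $(e,\tau)$. By Bernstein's inequality, with high probability all of them satisfy
$$b_\tau\ge(1-\tau)b_0+\tau b_1+\tfrac12\varphi\tau(1-\tau)-O\big(\theta\sqrt{\tau(1-\tau)}+\theta^2\big).\tag{14}$$
We consider four ranges.

*(i) Either $\tau\ge1-\theta^{0.3}$, or $\tau\le\theta^{0.3}$ and $e$ is far.* Then (14) gives $b_\tau\ge\theta^{1.1}/4-O(\theta^{1.15})$.

*(ii) $\tau\le\theta^{0.3}$ and $e$ is near.* By (13) with $\kappa=1-\tau$,
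$$\mathbb E\exp\Big(\beta\sum_{A_\tau}u_i\Big)\le\exp\Big(\sum_{i\in U}p_i(\tau)(e^{\beta u_i}-1)\Big)\le1 .$$
Continue $\Phi_2$ through Stage 2, omitting pairs that contain $a$ and freezing $t$ at $T_0$. Its expectation stays at most $3$. By Markov's inequality, with high probability it is at most $n^2$ at all these $\tau$. Thus Lemma 4(b) persists with $t=T_0$, and $b_\tau\ge c\theta^{1.8}$.

*(iii) $\theta^{0.3}\le\tau\le1-\theta^{0.3}$ and $Q$ is unbalanced.* Then (14) gives $b_\tau\ge\varphi\theta^{0.3}/4-O(\theta)$.

*(iv) $\theta^{0.3}\le\tau\le1-\theta^{0.3}$ and $Q$ is balanced.* Convexity, (12) and (5) give
$$\prod_{i\in S}(1-\tau+\tau e^{\theta u_i})\ge\exp\Big(\tau\theta\sum_{i\in S}u_i\Big)\ge e^{-O(\theta^{2.4}n)} .$$
Consequently,
$$\mathbb E\sum_ew(e)\exp\Big(\theta\sum_{A_\tau}u_i\Big)\le Z_{a,\tau}\,e^{O(\theta^{2.4}n)}.$$
By (P5) and Markov's inequality, with high probability $s(e)-\sum_{A_\tau}u_i\ge c\theta^{1.3}n$ for all these $e$ and $\tau$. Lemma 4(a) gives $b_\tau\ge c\theta^{1.3}-O(\theta^{1.4})$.

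In every range, $b_\tau\ge c\theta^{1.8}$ for small $\theta$. $\square$

### E. Proof of Lemma 6

Write $P=P_\theta$. It is symmetric and strictly positive, with marginals $Q$. Its mutual information is $R$, so $R<H(Q)$. Here constants may also depend on $P$.

Fix a small $\delta>0$. Call two words *adjacent* if their joint type is within $\delta$ of $P$ in every entry. This also defines a graph on the messages.

**Step 1: every same-rate subcode contains a large matching.** We first find $\epsilon>0$ with the following property for large $n$:

> (∗) Every $\mathcal K\subseteq\mathcal X^n$ with $Q^n(\mathcal K)\ge e^{-\epsilon n}$ contains a word whose neighbors in $\mathcal K$ have measure at least $e^{-n(R-3\epsilon)}$.

Let $P'=(1-\delta/2)P+(\delta/2)Q^2$, so that $R'=D(P'\|Q^2)<R$. Fix $0<\rho<\delta/6$, and let $\mathcal K^+$ be the Hamming neighborhood of $\mathcal K$ of radius $\rho n$. The blowing-up lemma [17] gives $Q^n(\mathcal K^+)\ge0.9$ if $\epsilon$ is small enough in terms of $\rho$.

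With $P'^n$-probability at least $\frac12$, both words lie in $\mathcal K^+$ and their type is within $\rho$ of $P'$. These pairs have $Q^{2n}$-measure at least $e^{-n(R'+O(\rho))}$.

Move both words to nearest points of $\mathcal K$. The resulting pair is adjacent. This map is at most $e^{O(\rho\ln(1/\rho))n}$-to-one and changes probabilities by a factor $e^{O(\rho n)}$. Taking $\rho$ and then $\epsilon$ small, the adjacent pairs in $\mathcal K^2$ have measure at least $e^{-n(R-3\epsilon)}$. This implies (∗).

We now apply the Kleitman–Winston procedure [18] to an independent set $A$ of words. Start from $\mathcal K=\mathcal X^n$. While $Q^n(\mathcal K)\ge e^{-\epsilon n}$, take the first word given by (∗) and delete it. If it belongs to $A$, record it and also delete its neighbors.

At most $e^{n(R-3\epsilon)}$ words are recorded, and they determine the final $\mathcal K$. Each recorded word has a type close to $Q$, so its probability is at most $e^{-nR}$ for small $\delta$. Hence $A$ lies in a set of measure at most $2e^{-\epsilon n}$, taken from a fixed family of $\exp(O(n)e^{n(R-3\epsilon)})$ sets.

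By Chernoff and union bounds, almost surely none of these sets contains the codewords of more than $6Me^{-\epsilon n}$ messages. The messages left uncovered by a maximal matching form an independent set. So every subcode in the lemma contains a matching $\mathcal M$ with $Me^{-o(n)}$ edges, which we orient arbitrarily.

**Step 2: matchings are spread like $P^n$.** A *threshold set* is a set of word pairs of the form $\{\sum_i\phi_i(x_i,x_i')>r\}$. These are threshold functions of $n|\mathcal X|^2$ Boolean variables, so there are $2^{O(n^2)}$ of them.

Almost surely, for every intersection $E$ of two threshold sets and every matching,
$$\#\{\text{edges in }E\}\le e^{C\delta n}\big(MP^n(E)+1\big).\tag{15}$$
Indeed, a given ordered pair of messages is an edge in $E$ with probability $p\le e^{-n(R-O(\delta))}P^n(E)$. The probability of $j$ disjoint such edges is at most $(eM^2p/j)^j$. When $j$ exceeds the right side of (15) and $C$ is large, this is doubly exponentially small in $n$.

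**Step 3: change of measure.** Fix a subcode and a local receiver, which may be taken deterministic. Put $T=\lfloor\alpha n\rfloor$, and fix $\zeta>0$ with $\alpha\iota+2\zeta<R$.

For a pair of words, let $\tilde p$ be the law of the first $T$ outcomes when each is drawn from the kernel $K(\cdot|x_i,x_i')$ assigned to the measurement being made. Let $\bar p$ be the law obtained from the $P$-averages of these kernels. It does not depend on the words. Let $p$ and $p'$ be the true outcome laws under the two words.

Call a run *regular* if all of the following hold:

- $\ln(\tilde p/\bar p)(y^t)\le T\iota+\zeta n$ for every $t\le T$;
- $\ln(\tilde p/p)(y^T)$ and $\ln(\tilde p/p')(y^T)$ are at most $T\Gamma+\zeta n$;
- the counts of letter pairs at the measured positions are within $\zeta n$ of $TP$.

Suppose first that the words have law $P^n$ and the outcomes follow $\tilde p$. The letter pair at each newly chosen position is then independent of the past. The three log-ratios have increments with conditional means at most $\iota$, $\Gamma$ and $\Gamma$. The exponentials of the absolute increments have conditional means at most $1+1/\min P$ for the first ratio, and $1+e^{2d_{\max}}$ for the other two.

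By Chernoff's method, each of the $O(n)$ one-sided conditions fails with probability at most $e^{-\kappa n}$. Here $0<\kappa\le\zeta$ does not depend on the receiver or on $\delta$. Choose $\delta\le\zeta$ with $C\delta<\kappa$.

We transfer this estimate to $\mathcal M$. At the first time a run violates a condition,
$$\tilde p(y^t)\le r_0\,\bar p(y^t),\qquad r_0=\frac{e^{T\iota+\zeta n}}{\min P}\le Me^{-\zeta n}.$$
Fix one condition and an outcome string $y^t$. On the word pairs with $\tilde p(y^t)>0$, violation is membership in a threshold set $H$. The set $\{\tilde p(y^t)>r\}$ is also a threshold set, and
$$\min\{\tilde p(y^t),r_0\bar p(y^t)\}\,\mathbf 1_H=\int_0^{r_0\bar p(y^t)}\mathbf 1\{\tilde p(y^t)>r\}\,\mathbf 1_H\,dr .$$
Apply (15) under the integral. Summing over outcome strings and conditions gives
$$\sum_{e\in\mathcal M}\tilde p_e(\text{not regular})\le O(n)\,e^{C\delta n}\big(Me^{-\kappa n}+r_0\big)\le\tfrac12|\mathcal M|.\tag{16}$$

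**Step 4: the unmeasured outputs.** After a regular run on an edge, the letter-pair counts at the remaining positions are $(n-T)P+O(\zeta n)$.

We use the Nussbaum–Szkoła bound [16]. For states with eigenvalues $r_i$, $r'_j$ and eigenvectors $\xi_i$, $\xi'_j$, the two error probabilities of any test sum to at least
$$\tfrac12\sum_{i,j}\min\{r_i,r_j'\}\,|\langle\xi_i|\xi'_j\rangle|^2 .$$
The distributions $r_i|\langle\xi_i|\xi_j'\rangle|^2$ and $r_j'|\langle\xi_i|\xi_j'\rangle|^2$ factor over positions, with Bhattacharyya coefficient $e^{-d(x,x')}$ at each.

Under their normalized geometric mean, the log-likelihood ratio is a sum of independent bounded terms whose means are antisymmetric in $(x,x')$. Since $P$ is symmetric, this sum has absolute value $O(\zeta n)$ with probability at least $\frac12$. Hence the two conditional error probabilities sum to at least $e^{-(n-T)\Delta_\theta-O(\zeta n)}$.

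A regular run also has $\min\{p,p'\}\ge\tilde p\,e^{-T\Gamma-\zeta n}$. Thus every edge $e=(m,m')$ satisfies
$$P_{e,m}+P_{e,m'}\ge\tilde p_e(\text{regular})\,\exp\big(-T\Gamma-(n-T)\Delta_\theta-O(\zeta n)\big).$$
Sum over $\mathcal M$, use (16), and divide by the size of the subcode. Letting $\zeta\to0$ along a sequence proves the lemma. $\square$

### F. Proof of Lemma 7

Write $W_x=W(\cdot|x)$ for $x\in\{0,1\}$. Put $\omega=\sum_y\sqrt{W_0W_1}$ and $b=\sqrt{W_0W_1}/\omega$. Here $d_F(0,1)=\mu$, so $\omega\ge e^{-\mu}$ and
$$D(b\|W_0)+D(b\|W_1)=-2\ln\omega\le2\mu .\tag{17}$$
Define
$$\mathcal Y_x=\{y:b(y)<\sqrt\epsilon\,W_x(y)\},\qquad p=\max_xW_x(\mathcal Y_x),\qquad \eta=\frac{\epsilon}{\max\{p,\epsilon^{1/4}\}}\le\epsilon^{3/4}.$$
Take $K(\cdot|x,x')=b$ for $x\ne x'$, and $K(\cdot|x,x)=K_x:=(1-\eta)b+\eta W_x$. The last condition of Lemma 6 follows from convexity and $\sum_yb^2/W_x\le\omega^{-2}$.

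*Information.* Let $\bar K=(K_0+K_1)/2$. Every row of $K$ differs pointwise from $\bar K$ by at most $\eta(b+W_0+W_1)$. We have $b/\bar K\le2$. We also have $W_x/\bar K\le2/\eta$ on $\mathcal Y_x$, and $W_x/\bar K\le2/\sqrt\epsilon$ elsewhere. The $\chi^2$-divergence of every row from $\bar K$ is therefore
$$O\big(\eta^2+\eta p+\eta^2/\sqrt\epsilon\big)=O(\epsilon).$$
Hence $I(XX';Y)\le C\epsilon$.

*Cost.* On $\mathcal Y_x$ we have $K_x\le2\sqrt\epsilon\,W_x$. For small $\epsilon$, the log-sum inequality gives
$$D(W_x\|K_x)\ge W_x(\mathcal Y_x)\Big(\ln\frac1{2\sqrt\epsilon}-1\Big)\ge\tfrac14W_x(\mathcal Y_x)\ln\frac1\epsilon .$$
Combine this and (17) with the mixture identity
$$D(K_x\|W_x)=(1-\eta)D(b\|W_x)-(1-\eta)D(b\|K_x)-\eta D(W_x\|K_x).$$
The result is
$$\sum_xD(K_x\|W_x)\le2\mu-\eta\Big(2\mu+\frac p4\ln\frac1\epsilon\Big)\le2\mu-\frac\epsilon4\ln\frac1\epsilon .$$
The last step holds because either $\eta p=\epsilon$ or $\eta=\epsilon^{3/4}$. Finally, $P_\theta(0,0)=P_\theta(1,1)\ge\frac14$. Averaging this bound with (17) gives the stated $\Gamma$. $\square$
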